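# Parameter-Free Last-Iterate Convergence of Predictive and Discounted CFR$^+$ from One Quadratic Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive and discounted CFR$^+$ converge in the last iterate in every perturbed regularized extensive-form game, whatever the step size and initialization, if the total discount is finite (Anonymous, 2026). The known proof treats the predictive and non-predictive algorithms with different mirror-descent potentials, establishes convergence for small step sizes, and then rescales. We give a short, self-contained proof of the full theorem with no case distinction and no step-size threshold. Let $S_T$ be the sum of the squared distances of the first $T$ iterates from the equilibrium. An identity between three real numbers shows that the accumulated regret vector has length $O(\sqrt{1+S_T})$. Strong monotonicity shows that its length is $\Omega(S_T)$. Hence $S_T$ is bounded. The argument also covers fractional prediction weights and gives a bound for every discount sequence.

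## 1 Introduction

Counterfactual regret minimization (CFR; Zinkevich et al., 2007) solves zero-sum extensive-form games (EFGs) by running a local learner at each information set. The usual learners are regret matching$^+$ (RM$^+$; Tammelin, 2014) and its predictive and discounted versions (Farina et al., 2021; Brown & Sandholm, 2019; Xu et al., 2024). Their iterates need not converge (Cai et al., 2025). Meng et al. (2025a) proved that the iterates of CFR$^+$ do converge once the game is perturbed and regularized. Anonymous (2026, Theorem 1) extended this to the whole predictive discounted family, PDRM$^+$.

Both proofs view the learner as mirror descent on a cone. The general one, which is the only proof of the full theorem we know, applies three-point inequalities against a comparator that shrinks with the discount. It uses one potential with prediction and another without, and the second relies on a local best-response property of the equilibrium. The resulting estimate closes only for a small step size, so a scale-invariance lemma is needed to reach the others.

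None of these steps is necessary. It suffices to estimate the length of the accumulated regret vector from above and from below.

**Contributions.**

- We prove a one-step bound on the distance from the regret vector to an *arbitrary* point (Lemma 1). A single quadratic identity handles both truncation and prediction.
- We deduce the theorem of Anonymous (2026) at full strength, and for every prediction weight in $[0,1]$ (Theorem 1). The two standard facts about the game that we need are also proved (Lemma 2), so no lemma is imported.
- As a by-product, we bound the cumulative squared error for arbitrary discounts (Proposition 1).

## 2 Related work

**Last-iterate convergence in regularized games.** The statement we prove is due to Anonymous (2026), and its case without prediction or discounting to Meng et al. (2025a). Like them, we use the CFR decomposition, strong monotonicity and Lipschitz continuity of the regrets. Our choice of center also has a precedent there: expanding our $\frac12\|\theta-\eta m^*\|^2$ produces the linear term $-\eta\langle m^*,\theta\rangle$ that Meng et al. add to their potential. What we add is an elementary bound on this one quantity that is valid with and without prediction and needs no information on the sign of $m^*$.

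**The norm of the regret vector.** Controlling this norm by orthogonality is the classical analysis of regret matching (Blackwell, 1956; Hart & Mas-Colell, 2000). Farina et al. (2021) give regret bounds in terms of prediction errors. Bounds in terms of deviations from a fixed vector go back, for other algorithms, to Hazan & Kale (2010). Playing linear growth along one direction against square-root growth of the norm is the argument of the perceptron convergence theorem (Novikoff, 1962).

Related arguments appear in recent work on other settings. Zhang et al. (2025) analyze a modified predictive learner under a weighted Minty condition, of which Lemma 2(ii) is a strongly monotone analogue. In matrix games, Nguyen et al. (2026) and Li & Huang (2026) pair the regret vector with an equilibrium, for alternating and extragradient variants respectively. Dewasurendra & Jayawardhana (2026) prove self-bounding guarantees for RM$^+$ in potential games.

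## 3 Preliminaries

**Extensive-form games.** Fix a finite two-player zero-sum EFG with perfect recall. An information set (infoset) $I$ of either player has actions $A(I)$, and $A_{\max}=\max_I|A(I)|$. Vectors in $\mathbb R^n$ are indexed by the pairs $(I,a)$ of both players, $u(I)$ is the block of $u$ at $I$, and $\|\cdot\|$ is the Euclidean norm.

Let $C(I,a)$ be the set of infosets whose owner's most recent move was $(I,a)$. An infoset with no earlier own move is a *root*; every other infoset lies in exactly one $C(I,a)$. A behavioral profile $\hat\sigma$ has sequence form $x=(x_0,x_1)$ given by $x(I)=\pi^x(I)\hat\sigma(I)$, where $\pi^x(I)=1$ at roots and $\pi^x(J)=x(I,a)$ for $J\in C(I,a)$. We write $\mathcal X$ for the set of these profiles.

**Perturbed regularized EFGs.** Let $0<\gamma\le 1/(2A_{\max})$. The profiles that give every action probability at least $\gamma$ form the polytope
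$$\mathcal X^\gamma=\mathcal X_0^\gamma\times\mathcal X_1^\gamma=\{x\in\mathcal X: x(I,a)\ge\gamma\pi^x(I)\text{ for all }(I,a)\}.$$
On it every $\pi^x(I)$ is positive. With $\alpha_I=\gamma|A(I)|$, each $x\in\mathcal X^\gamma$ therefore determines probability vectors $\hat\sigma^x(I)$ and $\sigma^x(I)$ by
$$\hat\sigma^x(I)=x(I)/\pi^x(I)=(1-\alpha_I)\,\sigma^x(I)+\gamma\mathbf 1. \tag{1}$$

Given the payoff matrix $A$, a weight $\mu>0$ and a reference $r\in\mathcal X$, the perturbed regularized game is
$$\min_{x_0\in\mathcal X_0^\gamma}\ \max_{x_1\in\mathcal X_1^\gamma}\ x_0^\top Ax_1+\tfrac\mu2\|x_0-r_0\|^2-\tfrac\mu2\|x_1-r_1\|^2. \tag{2}$$
Its loss vector is $\ell^x=(Ax_1,-A^\top x_0)+\mu(x-r)$. (Leaves reached before one of the players has moved add a constant vector to $\ell^x$, which affects nothing below.) The objective is strongly convex–concave on a compact convex set, so it has a unique equilibrium $x^*$.

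**Counterfactual regrets.** The counterfactual values and instantaneous regrets at $x\in\mathcal X^\gamma$ are
$$v^x(I,a)=-\ell^x(I,a)+\sum_{J\in C(I,a)}\langle v^x(J),\hat\sigma^x(J)\rangle,\qquad m^x(I)=v^x(I)-\langle v^x(I),\sigma^x(I)\rangle\mathbf 1. \tag{3}$$
A star denotes evaluation at $x^*$, as in $m^*=m^{x^*}$. Our $x,\ell,v,m$ carry hats in Anonymous (2026).

## 4 Predictive discounted regret matching$^+$

The parameters of PDRM$^+$ are a step size $\eta>0$, an initial regret vector $\theta^1\in\mathbb R^n_{\ge0}$, an initial prediction $m^0\in\mathbb R^n$, discounts $d_t\in(0,1]$ and a prediction weight $p\in[0,1]$. In round $t\ge1$ it computes
$$\tilde\theta^t=[d_t\theta^t+\eta p\,m^{t-1}]_+,\qquad m^t=m^{x^t},\qquad \theta^{t+1}=[d_t\theta^t+\eta m^t]_+. \tag{4}$$
Here $[\cdot]_+$ is the coordinatewise positive part. The played profile $x^t\in\mathcal X^\gamma$ is the one for which $\sigma^{x^t}(I)$ is proportional to $\tilde\theta^t(I)$, or uniform if that block is zero.

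Anonymous (2026) considers $p\in\{0,1\}$, which gives CFR$^+$, PCFR$^+$, DCFR$^+$ and PDCFR$^+$. Fractional weights are used by Meng et al. (2025b) and Nguyen et al. (2026).

By (3), $m^t(I)$ is orthogonal to $\sigma^{x^t}(I)$. Since $\tilde\theta^t(I)$ is a multiple of that vector, possibly zero,
$$\langle\tilde\theta^t,m^t\rangle=0. \tag{5}$$

**Distance to an arbitrary center.** The next lemma uses nothing about the game except (5).

**Lemma 1** (centered one-step bound)**.** *For every $c\in\mathbb R^n$ and $t\ge1$,*
$$\|\theta^{t+1}-c\|^2\le d_t\|\theta^t-c\|^2+(1-d_t)\|c\|^2+2\|\eta m^t-c\|^2+\|\eta m^{t-1}-c\|^2.$$

*Proof.* Put $b=d_t\theta^t\ge0$, $g=\eta m^t$ and $h=\eta m^{t-1}$. For all real $u,w$ and every coordinate $j$,
$$(u+w-c_j)^2+c_j^2=(u-c_j)^2+(w-c_j)^2+2uw. \tag{6}$$

*Truncation.* Take $u=b_j$ and $w=g_j$. Since $\theta^{t+1}_j$ is either $b_j+g_j$ or $0$, the number $(\theta^{t+1}_j-c_j)^2$ is one of the two squares on the left of (6). Summing over $j$,
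$$\|\theta^{t+1}-c\|^2\le\|b-c\|^2+\|g-c\|^2+2\langle b,g\rangle.$$

*Prediction.* Since $b_j\ge0$, the number $\tilde\theta^t_j=[b_j+ph_j]_+$ lies between $b_j$ and $b_j+h_j$. Write it as $b_j+s_jh_j$ with $s_j\in[0,1]$. The left side of (6) is nonnegative, so $-2g_jh_j\le(g_j-c_j)^2+(h_j-c_j)^2$. By (5),
$$2\langle b,g\rangle=\sum_j s_j(-2g_jh_j)\le\|g-c\|^2+\|h-c\|^2.$$

*Discount.* By convexity, $\|b-c\|^2\le d_t\|\theta^t-c\|^2+(1-d_t)\|c\|^2$.

Substitute the last two bounds into the first. $\square$

## 5 Analysis

**Last-iterate convergence.** We keep the hypothesis of Anonymous (2026).

**Assumption 1** (finite total discount)**.** *The series $\sum_{t\ge1}(1-d_t)$ converges, so that $\lambda:=\prod_{t\ge1}d_t>0$.*

**Theorem 1** (Anonymous, 2026, for $p\in\{0,1\}$)**.** *Consider the game (2) with any $\mu>0$, $0<\gamma\le1/(2A_{\max})$ and $r\in\mathcal X$. Under Assumption 1, for all $\eta>0$, $\theta^1\ge0$, $m^0\in\mathbb R^n$ and $p\in[0,1]$, the iterates (4) satisfy*
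$$\sum_{t\ge1}\|x^t-x^*\|^2<\infty.$$
*Consequently $x^t\to x^*$, and $\hat\sigma^{x^t}(I)\to\hat\sigma^*(I)$ for every infoset $I$.*

The game enters through two known facts, proved from the definitions in Appendix A.1.

**Lemma 2** (regrets of the regularized game)**.** *There are $L<\infty$ and $y\in\mathbb R^n_{\ge0}$ such that, for all $x\in\mathcal X^\gamma$,*

*(i) $\|m^x-m^*\|\le L\|x-x^*\|$;*

*(ii) $\langle y,m^x\rangle=\langle\ell^x,x-x^*\rangle\ge\mu\|x-x^*\|^2$. In particular $\langle y,m^*\rangle=0$.*

*Proof of Theorem 1.* Let $S_T=\sum_{t=1}^T\|x^t-x^*\|^2$.

*Step 1: the regret vector grows at most like $\sqrt{S_T}$.* Apply Lemma 1 with $c=\eta m^*$, bound the leading factor $d_t$ by $1$, and sum over $t\le T$. By Lemma 2(i),
$$\|\theta^{T+1}-\eta m^*\|^2\le\eta^2(K+3L^2S_T), \tag{7}$$
where $K=\|\theta^1/\eta-m^*\|^2+\|m^0-m^*\|^2+\|m^*\|^2\sum_{t\ge1}(1-d_t)$ is finite.

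*Step 2: it grows at least like $S_T$.* Coordinatewise, $\theta^{t+1}\ge d_t\theta^t+\eta m^t$. Since $y\ge0$, Lemma 2(ii) gives
$$\langle y,\theta^{t+1}\rangle\ge d_t\langle y,\theta^t\rangle+\eta\mu\|x^t-x^*\|^2. \tag{8}$$
Unroll this recursion from $\langle y,\theta^1\rangle\ge0$. Every product $d_{t+1}\cdots d_T$ is at least $\lambda$, so $\langle y,\theta^{T+1}\rangle\ge\eta\mu\lambda S_T$.

As $\langle y,m^*\rangle=0$, the two steps and Cauchy–Schwarz give
$$\mu\lambda S_T\le\tfrac1\eta\langle y,\theta^{T+1}-\eta m^*\rangle\le\|y\|\sqrt{K+3L^2S_T}.$$
Hence $S_T\le3\kappa^2L^2+\kappa\sqrt K$ for every $T$, where $\kappa=\|y\|/(\mu\lambda)$. Thus $x^t\to x^*$, and the behavioral strategies converge because (1) is continuous on $\mathcal X^\gamma$. $\square$

**Remark 1** (why there is no case split and no threshold)**.** The classical center $c=0$ leaves an error of order $\|m^t\|^2$, which need not vanish at equilibrium. Prediction replaces it by $\|m^t-m^{t-1}\|^2$, but only for $p=1$. The center $\eta m^*$ makes the error vanish at equilibrium for every $p$. No small step size is needed to absorb that error, because a linear function of $S_T$ overtakes a square root whatever the constants are.

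**Constant regret.** Once $S_T$ is bounded, (7) shows that $(\theta^t)$ is bounded. Summing $\eta m^t\le\theta^{t+1}-d_t\theta^t$ gives
$$\eta\sum_{t\le T}m^t\le\theta^{T+1}+\sum_{t\le T}(1-d_t)\theta^t.$$
Every cumulative counterfactual regret is therefore bounded above uniformly in $T$, as in Anonymous (2026, Theorem 2).

**Arbitrary discounts.** Step 1 discarded the factor $d_t$. Keeping it gives a bound that needs no assumption on the schedule (Appendix A.2).

**Proposition 1** (any discount sequence)**.** *For every sequence $(d_t)\subset[0,1]$ and every $T$,*
$$\sum_{t\le T}\|x^t-x^*\|^2\le B\Big(1+\sum_{t\le T}(1-d_t)\Big),$$
*where $B$ depends only on the game (2), on $\theta^1/\eta$ and on $m^0$.*

For the schedule $d_t=t^\alpha/(t^\alpha+1)$, Theorem 1 applies when $\alpha>1$. Proposition 1 adds that the mean squared error $S_T/T$ is $O((\log T)/T)$ for $\alpha=1$ and $O(T^{-\alpha})$ for $0<\alpha<1$. It does not assert last-iterate convergence in these two cases.

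## 6 Conclusion

Last-iterate convergence of PDRM$^+$ follows from two growth estimates for its regret vector. The upper estimate comes from the identity (6), and the lower one from strong monotonicity. Like the original theorem, the result concerns simultaneous updates in one fixed perturbed regularized game. It gives no rate for an individual iterate.

## A Proofs

### A.1 Proof of Lemma 2

*(i)* By (1) and (3), $m^x$ is a polynomial in $x$ and the ratios $x(I,a)/\pi^x(I)$, whose denominators are positive on $\mathcal X^\gamma$. So $x\mapsto m^x$ is continuously differentiable on a neighborhood of the compact convex set $\mathcal X^\gamma$, and hence Lipschitz on that set.

*(ii)* Define $y(I)=(1-\alpha_I)\pi^*(I)\sigma^*(I)\ge0$. Fix $x$ and write $V(I)=\langle v^x(I),\hat\sigma^x(I)\rangle$. For $z\in\mathcal X^\gamma$, multiply the recursion in (3) by $z(I,a)$ and sum over all $(I,a)$:
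$$\sum_I\pi^z(I)\langle v^x(I),\hat\sigma^z(I)\rangle=-\langle\ell^x,z\rangle+\sum_{J\text{ not a root}}\pi^z(J)V(J).$$
Subtracting $\sum_I\pi^z(I)V(I)$ from both sides gives
$$\sum_I\pi^z(I)\langle v^x(I),\hat\sigma^z(I)-\hat\sigma^x(I)\rangle=-\langle\ell^x,z\rangle-\sum_{I\text{ a root}}V(I).$$
For $z=x$ the left side is $0$. For $z=x^*$ it is $\langle y,m^x\rangle$, because (1) and (3) give
$$\langle v^x(I),\hat\sigma^*(I)-\hat\sigma^x(I)\rangle=(1-\alpha_I)\langle v^x(I),\sigma^*(I)-\sigma^x(I)\rangle=(1-\alpha_I)\langle m^x(I),\sigma^*(I)\rangle.$$
The difference of these two instances is $\langle y,m^x\rangle=\langle\ell^x,x-x^*\rangle$.

Finally, first-order optimality for both players gives $\langle\ell^*,x-x^*\rangle\ge0$. The map $x\mapsto(Ax_1,-A^\top x_0)$ is skew-symmetric, so
$$\langle\ell^x,x-x^*\rangle\ge\langle\ell^x-\ell^*,x-x^*\rangle=\mu\|x-x^*\|^2.\qquad\square$$

### A.2 Proof of Proposition 1

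The proofs of Lemma 1 and of (8) use only $0\le d_t\le1$. Put $\xi^t=\theta^t/\eta-m^*$. Define weights $w_t=1-d_t$ for $t\le T$ and $w_{T+1}=1$, and let $N=\sum_{t\le T+1}w_t\ge1$. Let
$$K_0=\|\xi^1\|^2+\|m^0-m^*\|^2+\|m^*\|^2.$$

Sum Lemma 1 with $c=\eta m^*$ over $t\le T$, and do the same with (8). Using Lemma 2(i) and $\langle y,\xi^t\rangle=\langle y,\theta^t\rangle/\eta\ge0$, we obtain
$$\sum_{t\le T+1}w_t\|\xi^t\|^2\le K_0N+3L^2S_T,\qquad \sum_{t\le T+1}w_t\langle y,\xi^t\rangle\ge\mu S_T.$$
Cauchy–Schwarz now gives $\mu^2S_T^2\le\|y\|^2N(K_0N+3L^2S_T)$. With $\kappa_0=\|y\|/\mu$, this quadratic inequality in $S_T/N$ yields
$$S_T/N\le B:=3\kappa_0^2L^2+\kappa_0\sqrt{K_0}.\qquad\square$$
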